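# Spatial mode estimation for functional random fields without entropy conditions: the role of Rademacher type

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the kernel estimate of the modal curve of a random field when the maximum is searched over a whole infinite-dimensional space. We assume a well separated mode, a mild regularity of its small ball probabilities, and a polynomial lower bound on their value at the bandwidth. The estimate is then strongly consistent in every separable Banach space of non-trivial type, for β-mixing fields with any polynomial rate. Conversely, every separable Banach space of trivial type has an equivalent norm for which it can fail, even with independent data. In Hilbert spaces and in $L^p$, $1\le p\le2$, α-mixing is enough.

**Keywords** Spatial mode · Functional data · Small ball probability · Rademacher type · Mixing

## 1 Introduction

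Imaging sensors record a curve at each pixel, and neighbouring curves are dependent. Dabo-Niang et al. (2010) summarised such data, in their case oxygen concentrations in a sediment, by a modal curve. Their main theorem states that the maximiser of a kernel estimate over a set $\mathcal C$ converges in probability to the mode. It requires a covering of $\mathcal C$ by $\widehat{\mathbf n}^{\beta}$ small balls, where $\widehat{\mathbf n}$ is the number of sites in $\mathbb Z^N$. It also requires a condition on joint laws and an α-mixing rate of exponent $\theta>2N(\beta+1)$.

These hypotheses make $\mathcal C$ totally bounded, so it contains no ball of an infinite-dimensional normed space. Later work gave strong consistency and rates for the spatial density (Dabo-Niang and Yao 2013) and for the spatial mode in finite dimension (Younso 2023). For independent curves, Ferraty et al. (2012) work under entropy conditions, and Ciollaro et al. (2016) use a fixed bandwidth and a compact embedding. We know of no consistency result for the unrestricted maximiser with a vanishing bandwidth in infinite dimension.

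We show that the geometry of the space can replace the entropy condition. Under assumptions A1–A4 below, with any $\theta>0$ and no condition on joint densities, we obtain the following.

- For β-mixing fields, the unrestricted estimate converges almost surely in every separable Banach space of non-trivial type, such as $L^p$ with $1<p<\infty$ (Theorem 1).
- For α-mixing fields the same holds when a power of the distance is of negative type. A variant contains Theorems 1 and 2 of Dabo-Niang et al. (2010), with a wider range of bandwidths (Theorem 2).
- Non-trivial type is necessary for consistency under all equivalent norms, and the estimate can fail in $C[0,1]$ (Theorem 3).

Several ideas are borrowed. Helly theorems without dimension are due to Adiprasito et al. (2020). Ivanov (2026) proved that they hold exactly in spaces of non-trivial type, and Step 3 below is a fractional form of that theorem for balls. Step 4 adapts the container method (Kleitman and Winston 1982; Saxton and Thomason 2015; Balogh et al. 2015), which Blais and Seth (2023) applied to sampling. Theorem 2 combines the blocks of Tran (1990), the Gaussian perturbation of Langford and Shawe-Taylor (2002), and the idea of reproducible output (Impagliazzo et al. 2022).

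Section 2 gives the results and their proofs. Section 3 applies them to laws dominated by a Gaussian measure, and Section 4 discusses their limits.

## 2 Spatial mode estimate over the whole space

Let $(\mathcal E,d)$ be a separable semi-metric space: $d$ is symmetric and satisfies the triangle inequality, but may vanish at distinct points. Balls $B(x,t)$ are open. Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a stationary $\mathcal E$-valued field with marginal law $P$, observed on $\mathcal I_{\mathbf n}=\prod_j\{1,\dots,n_j\}$. We put $\widehat{\mathbf n}=n_1\cdots n_N$ and let $\mathbf n\to\infty$ with the ratios $n_i/n_j$ bounded by a fixed constant.

Write $P_J$ for the empirical measure over a set of sites $J$, and $P_{\mathbf n}=P_{\mathcal I_{\mathbf n}}$. Define
$$F_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\big(d(X_{\mathbf i},x)/h_{\mathbf n}\big).$$
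Given $\mathcal C\subset\mathcal E$, the estimate $\hat\omega_{\mathbf n}$ is any point of $\mathcal C$ with $F_{\mathbf n}(\hat\omega_{\mathbf n})\ge(1-1/\widehat{\mathbf n})\sup_{\mathcal C}F_{\mathbf n}$. Our statements hold for all such choices simultaneously.

A Banach space has *type* $\tau\in(1,2]$ if $\mathbf E\|\sum\pm x_i\|^\tau\le C\sum\|x_i\|^\tau$ for all finite families, the signs being independent and fair. It has *non-trivial type* if this holds for some $\tau>1$. We use two classical facts (Diestel et al. 1995, Chap. 13). A space has non-trivial type if and only if its dual does. A space of trivial type contains a 2-isomorphic copy of $\ell_1^l$ for every $l$.

### 2.1 Assumptions

**A1.** $K(u)=\int_u^1k(v)\,dv$ on $[0,1]$, with $0<k_-\le k\le k_+<\infty$, and $K=0$ on $[1,\infty)$.

**A2.** There is $\omega\in\mathcal C$ such that $\psi(t)=P(B(\omega,t))>0$ for all $t>0$ and, for every $\varepsilon>0$,
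$$\limsup_{t\to0}\ \sup_{x\in\mathcal C,\ d(x,\omega)\ge\varepsilon}\frac{P(B(x,t))}{\psi(t)}<1 .$$

**A3.** $\psi(t)\to0$ as $t\to0$, and $\log\psi(t')/\log\psi(t)\to1$ whenever $t\to0$ and $t'/t\to1$.

Assumption A2 defines the mode without a reference measure. Assumption A3 allows both $\psi(t)\asymp t^D$ and $-\log\psi(t)\sim Ct^{-a}$. By A1,
$$F_{\mathbf n}(x)=\int_0^1k(v)\,P_{\mathbf n}(B(x,vh_{\mathbf n}))\,dv.\tag{1}$$

### 2.2 Dependency conditions

For finite sets of sites $V,V'$, let $\alpha(V,V')\le\beta(V,V')$ be the strong mixing and absolute regularity coefficients between the observations on $V$ and on $V'$. We assume that, for some $\theta>0$ and all disjoint $V,V'$, one of the following holds:
$$\alpha(V,V')\le\chi(|V|,|V'|)\operatorname{dist}(V,V')^{-\theta},\tag{2}$$
$$\beta(V,V')\le\chi(|V|,|V'|)\operatorname{dist}(V,V')^{-\theta}.\tag{3}$$
As in Dabo-Niang et al. (2010), $\chi$ has one of two forms. If $\chi(i,j)=C\min(i,j)$, put $b=1$. If $\chi(i,j)=C(i+j+1)^{\tilde\beta}$ with $\tilde\beta\ge1$, put $b=1+\tilde\beta$. The bandwidth condition is:

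**A4.** $h_{\mathbf n}\to0$ and $\psi(h_{\mathbf n})\ge\widehat{\mathbf n}^{-s}$ for large $\mathbf n$, for some $0<s<s^*=\theta/(\theta+bN)$.

For independent data, every $s<1$ is allowed.

### 2.3 Consistency results

**Theorem 1** *Let $\mathcal E$ be a separable Banach space of non-trivial type, and let $\mathcal C=\mathcal E$. Under A1–A4 and (3), $\|\hat\omega_{\mathbf n}-\omega\|\to0$ almost surely.*

*Proof* Fix $s<s_1<s_2<s^*$ and $\eta\in(0,1/4]$. Let $\tau$ be a type of $\mathcal E^*$ and let $\kappa=\tau/(\tau-1)\ge2$. Put
$$c=\min\{s_2-s_1,\ (1-s_2)\theta/N-bs_2\}\in(0,1),$$
$$p=\widehat{\mathbf n}^{-s_1},\qquad m=\widehat{\mathbf n}^{s_2},\qquad q=\lceil(\widehat{\mathbf n}/m)^{1/N}\rceil,\qquad\delta=\widehat{\mathbf n}^{-c/(10\kappa)} .$$
A *class* is a residue class modulo $2q$ in $\mathcal I_{\mathbf n}$. Each class has $\asymp m$ sites, at mutual distances at least $2q$. Since $m^bq^{-\theta}\le\widehat{\mathbf n}^{-c}$, for every constant $C$ we have
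$$mp\ge\widehat{\mathbf n}^{c},\qquad\chi(1,Cm)q^{-\theta}=O(p\widehat{\mathbf n}^{-c}),\qquad\chi(Cm,Cm)q^{-\theta}=O(\widehat{\mathbf n}^{-c}).\tag{4}$$
Define
$$M(x,t)=\sup\{P(B(z,(1+\delta)t)):z\in\mathcal C,\ d(z,x)<5t\}.$$
Let $T$ be a deterministic set of at most $\widehat{\mathbf n}^2$ radii. We shall show that, outside an event of probability $O(\widehat{\mathbf n}^{-c/4})$,
$$P_{\mathbf n}(B(\omega,t))\ge(1-2\eta)\psi(t)-p\quad\text{for all }t>0,\tag{5}$$
$$P_{\mathbf n}(B(x,t))\le(1+3\eta)M(x,t)+5p\quad\text{for all }x\in\mathcal C,\ t\in T.\tag{6}$$
In (6) the centre is allowed to move, so we do not need uniform convergence of $F_{\mathbf n}$.

*Step 1: (5) and (6) imply the theorem.* Consider the grid of rectangles whose sides lie in $\{\lceil(1+\eta)^j\rceil:j\ge0\}$. Each large $\mathbf n$ lies between two grid points $\mathbf n^-\le\mathbf n\le\mathbf n^+$ whose volumes differ from $\widehat{\mathbf n}$ by a factor at most $\Lambda=(1+2\eta)^N$. Thus
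$$\Lambda^{-1}P_{\mathbf n^-}\le P_{\mathbf n}\le\Lambda P_{\mathbf n^+}.$$
At a grid point, let $T$ consist of the radii $j\delta h_{\mathbf n}$, $1\le j\le\lceil1/\delta\rceil$, for all the $\mathbf n$ that have this point as $\mathbf n^+$. The error probabilities are summable over the grid. So, almost surely, (5) and (6) hold at all large grid points.

Write $h=h_{\mathbf n}$, and take $\delta$ and $p$ at $\mathbf n^+$. Fix $\varepsilon>0$ and let $x\in\mathcal C$ satisfy $d(x,\omega)\ge\varepsilon$. For $v\in(0,1]$, round $vh$ up to a multiple $t$ of $\delta h$. Then $(1+\delta)t\le(v+3\delta)h$ and $5t\le10h$. By A2 applied to $\varepsilon/2$, there is $\varrho<1$, depending on $\varepsilon$ but not on $\eta$, such that $M(x,t)\le\varrho\psi((v+3\delta)h)$ for large $\mathbf n$.

Let $a_{\mathbf n}=\int_0^1k(v)\psi(vh)\,dv$. Since $\psi$ is monotone,
$$\int_0^1k(v)\psi((v+3\delta)h)\,dv\le a_{\mathbf n}+3k_+\delta\,\psi((1+3\delta)h),\qquad a_{\mathbf n}\ge\frac{k_-}{\log\widehat{\mathbf n}}\,\psi\Big(\Big(1-\frac1{\log\widehat{\mathbf n}}\Big)h\Big).$$
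By A3 and A4, $\psi((1+o(1))h)=\psi(h)\widehat{\mathbf n}^{o(1)}$. Hence $p$ and $\delta\psi((1+3\delta)h)$ are both $o(a_{\mathbf n})$. From (1) we get, almost surely,
$$\limsup_{\mathbf n\to\infty}\ \sup_{x\in\mathcal C,\ d(x,\omega)\ge\varepsilon}\frac{F_{\mathbf n}(x)}{F_{\mathbf n}(\omega)}\le\varrho\,\Lambda^2\,\frac{1+3\eta}{1-2\eta}.$$
For small $\eta$ this is less than 1, so $d(\hat\omega_{\mathbf n},\omega)<\varepsilon$ eventually.

*Step 2: proof of (5).* This step uses only (2). Enumerate a class as $\mathbf i_1,\dots,\mathbf i_l$. For a Borel set $A$, let $e_j$ be the conditional probability of $\{X_{\mathbf i_j}\in A\}$ given the preceding observations of the class. Then $\mathbf E|e_j-P(A)|\le2\chi(1,l)q^{-\theta}$. The martingale differences $\mathbf 1_A(X_{\mathbf i_j})-e_j$ have variance at most $P(A)$. By (4) and convexity, every union $J$ of classes satisfies
$$\mathbf E|P_J(A)-P(A)|\le C\big(\sqrt{P(A)/m}+p\widehat{\mathbf n}^{-c}\big)\le C'\widehat{\mathbf n}^{-c/2}(P(A)+p).\tag{7}$$

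For each $j\ge0$ such that some ball centred at $\omega$ has mass at least $p(1+\eta)^j$, let $A_j$ be the intersection of all such balls. They are nested, so $P(A_j)\ge p(1+\eta)^j$. There are $O(\log\widehat{\mathbf n})$ sets $A_j$. By (7), all of them satisfy $P_{\mathbf n}(A_j)\ge(1-\eta)P(A_j)$ outside probability $O(\widehat{\mathbf n}^{-c/2}\log\widehat{\mathbf n})$. If $\psi(t)\ge p$, then $B(\omega,t)$ contains some $A_j$ with $P(A_j)\ge\psi(t)/(1+\eta)$. This gives (5).

*Step 3: a Helly property.* We claim that there is $C_{\mathcal E}$ such that $r=\lceil C_{\mathcal E}(\delta\eta)^{-\kappa}\rceil$ has the following property. Let $Q$ be a probability measure carried by a ball of radius $2t$, with $Q(B(z,(1+\delta)t))\le1-\eta$ for all $z\in\mathcal E$. Then $r$ independent points of law $Q$ lie in a common ball of radius $t$ with probability at most $1/2$.

We may assume that $t=1$ and that $Q$ is carried by $B(0,2)$. Let
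$$\ell(x,y)=(\|x-y\|-1)_+=\max_{g\in\mathcal E^*,\ \|g\|\le1}\{g(x-y)-\|g\|\}.$$
If $Y$ has law $Q$, then $\mathbf E\ell(x,Y)\ge\delta\eta$ for all $x$. Choose a simple function $Y'$ of $Y$, taking values $y_j\in B(0,2)$ with probabilities $w_j$, such that $\mathbf E\|Y-Y'\|\le0.1\delta\eta$.

The function $\sum_jw_j\{g_j(x-y_j)-\|g_j\|\}$ is affine in $x$. It is concave and weak* upper semicontinuous in $(g_j)$, which ranges over a weak* compact convex set. By the minimax theorem there are $g_j$ of norm at most 1 for which it is at least $0.9\delta\eta$ for every $x$. Consequently
$$\sum_jw_jg_j=0,\qquad\sum_jw_jc_j\ge0.9\delta\eta,\qquad\text{where }c_j=-g_j(y_j)-\|g_j\|\in[-3,3].$$

Take $r$ independent copies $(Y_i,Y_i')$. Let $\bar g$ and $\bar c$ be the averages of the corresponding $g_j$ and $c_j$, and let $\bar e$ be the average of the $\|Y_i-Y_i'\|$. If all the $Y_i$ lie in $B(x,1)$, then $\|x\|<3$ and
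$$0=r^{-1}\sum_i\ell(x,Y_i)\ge\bar c-3\|\bar g\|-\bar e.$$
In that case $Z=|\bar c-\mathbf E\bar c|+3\|\bar g\|+\bar e\ge0.9\delta\eta$. Symmetrisation and the type of $\mathcal E^*$ give
$$\mathbf EZ\le3r^{-1/2}+Cr^{-1/\kappa}+0.1\delta\eta\le0.45\delta\eta$$
when $C_{\mathcal E}$ is large. Markov's inequality proves the claim.

*Step 4: independent samples.* Let $Y_1,\dots,Y_l$ be independent with law $P$, and fix $t>0$. Put $R=\lceil2r\log(1/p)\rceil$ and $L=1+rR$. We claim that, outside probability $(l+1)^L(1+\eta)^{-lp}$,
$$\#\{i:Y_i\in B(x,t)\}\le l\{(1+3\eta)M(x,t)+3p\}+L\quad\text{for all }x\in\mathcal E.\tag{8}$$

Let $H\subset\mathcal E^r$ be the closed set of $r$-tuples that lie in no ball of radius $t$. Let $S$ be a Borel set with $P(S)>0$, and let $\mathbf y$ be a tuple of length $j\le r$. Denote by $e_S(\mathbf y)$ the probability that $\mathbf y$, completed by $r-j$ independent points of law $P(\cdot\mid S)$, belongs to $H$. For $j<r$ set
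$$S[\mathbf y]=\{z\in S:\ e_S(\mathbf y,z)\le e_S(\mathbf y)-1/(2r)\},$$
and set $S[\mathbf y]=S$ when $P(S)=0$.

Under $P(\cdot\mid S)$, the function $1-e_S(\mathbf y,\cdot)$ is non-negative with mean $a=1-e_S(\mathbf y)$. If $a+1/(2r)>1$, then $S[\mathbf y]$ is empty. Otherwise Markov's inequality bounds its conditional mass by $a/(a+1/(2r))$. In both cases
$$P(S[\mathbf y])\le(1-1/(2r))\,P(S).\tag{9}$$

Fix $x$, and let $A$ be the set of sample points in $B(x,t)$, assumed non-empty. Pick $y_0\in A$ and start from $S=B(y_0,2t)\supset A$. Suppose that
$$P(S)>\max\{p,\ M(x,t)/(1-\eta)\}.\tag{10}$$
A ball of radius $(1+\delta)t$ that meets $S$ has its centre within $5t$ of $x$. So Step 3 applies to $P(\cdot\mid S)$, and $e_S(\emptyset)\ge1/2$.

Let $u_j$ be the maximum of $e_S$ over $A^j$. Then $u_0\ge1/2$, while $u_r=0$ because $A\subset B(x,t)$. Hence $u_{j+1}\le u_j-1/(2r)$ for some $j<r$. If $\mathbf y\in A^j$ attains $u_j$, then $A\subset S[\mathbf y]$. Replace $S$ by $S[\mathbf y]$ and repeat. By (9), condition (10) fails after at most $R$ rounds.

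The final set $S$ contains $A$. It is determined by $P$, by $t$, and by the sample points named in a *pattern*: the index of $y_0$, followed by at most $R$ tuples of fewer than $r$ indices. There are at most $(l+1)^L$ patterns, and each uses at most $L$ indices. Every pattern defines a random set $S$ through the same recursion, and this set is jointly measurable by Fubini's theorem.

Fix a pattern and condition on the points it uses. The number $W$ of other sample points in $S$ is binomial, so $\mathbf E(1+\eta)^W\le e^{\eta lP(S)}$. Since $(1+\eta)\log(1+\eta)\ge\eta$,
$$\mathbf P\{W>(1+\eta)lP(S)+lp\}\le(1+\eta)^{-lp}.$$
A union bound over the patterns and the failure of (10) give (8).

*Step 5: proof of (6).* Let $J$ be a class, with $l\asymp m$ sites. We apply Berbee's lemma successively (Rio 2000, Chap. 5). On an enlarged space, it gives independent variables $X^*_{\mathbf i}$, $\mathbf i\in J$, of law $P$, with $\mathbf P(X^*_{\mathbf i}\ne X_{\mathbf i})\le\chi(1,l)q^{-\theta}$.

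Let $\Delta_J$ be the proportion of sites of $J$ where $X^*_{\mathbf i}\neq X_{\mathbf i}$, plus the indicator that the exceptional event of Step 4 occurs for this sample and some $t\in T$. We have $L=O(\widehat{\mathbf n}^{c/5}\log\widehat{\mathbf n})$. So (4) gives $L/l\le p$ for large $\mathbf n$, and $\mathbf E\Delta_J=O(p\widehat{\mathbf n}^{-c})$. Moreover, for all $x$ and all $t\in T$,
$$P_J(B(x,t))\le(1+3\eta)M(x,t)+4p+\Delta_J .$$
Average over the classes with weights $|J|/\widehat{\mathbf n}$. The average of the $\Delta_J$ exceeds $p$ with probability $O(\widehat{\mathbf n}^{-c})$, which proves (6). □

Berbee's coupling is not available under α-mixing, and a different argument is needed. We say that $d^\gamma$ is of *negative type* if $d(x,y)^\gamma=\|\Psi(x)-\Psi(y)\|^2$ for some map $\Psi$ into a Hilbert space. This holds with $\gamma=2$ for Hilbertian semi-norms, and with $\gamma=p$ in $L^p$ for $1\le p\le2$ (Schoenberg 1938).

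**Theorem 2** *Assume A1–A4 and (2). Then $d(\hat\omega_{\mathbf n},\omega)\to0$ almost surely in each of the following cases.*

*(a) $d^\gamma$ is of negative type for some $\gamma>0$. The set $\mathcal C$ is arbitrary and may be $\mathcal E$.*

*(b) For some $C<\infty$ and all large $\mathbf n$, the set $\mathcal C$ is covered by $\widehat{\mathbf n}^{C}$ balls of radius $h_{\mathbf n}/\widehat{\mathbf n}$.*

*Proof* Keep the notation above with $\kappa=2$, so that $\delta=\widehat{\mathbf n}^{-c/20}$. Steps 1 and 2 are unchanged. It remains to prove (6) for the sets $T$ used in Step 1.

*Random approximations of balls.* We construct a Polish probability space $(\Xi,\pi)$, a jointly measurable family of sets $A_\xi\subset\mathcal E$, and probability measures $\rho=\rho_{x,t}$ on $\Xi$ for $x\in\mathcal C$, $t\in T$. Their Kullback divergence will satisfy $\mathrm{KL}(\rho\,|\,\pi)=O(\delta^{-2}\log\widehat{\mathbf n})$ uniformly, and
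$$\rho\{y\notin A_\xi\}\le\widehat{\mathbf n}^{-2}\ \text{ if }d(x,y)<t,\qquad\rho\{y\in A_\xi\}\le\widehat{\mathbf n}^{-2}\ \text{ if }d(x,y)\ge(1+\delta)t.\tag{11}$$

In case (a), Schoenberg's theorem gives continuous maps $\Phi_t:\mathcal E\to\ell_2$ with $\langle\Phi_tx,\Phi_ty\rangle=\exp\{-(d(x,y)/t)^\gamma\}$. Let
$$2\epsilon=e^{-1}-e^{-(1+\delta)^\gamma}\asymp\delta,\qquad\sigma=2\sqrt{\log\widehat{\mathbf n}}/\epsilon.$$
Under $\pi$, let $\xi=(t,W)$, where $t$ is uniform on $T$ and $W$ is an independent standard Gaussian sequence. For $v\in\ell_2$ put $W(v)=\limsup_l\sum_{j\le l}W_jv_j$, and set
$$A_{(t,W)}=\{y:\ W(\Phi_ty)>\sigma(e^{-1}-\epsilon)\}.$$
Under $\rho_{x,t}$, the radius equals $t$ and $W$ is shifted by $\sigma\Phi_tx$. The divergence is $\log|T|+\sigma^2/2$. The variable $W(\Phi_ty)$ is normal with mean $\sigma\langle\Phi_tx,\Phi_ty\rangle$ and variance 1. So (11) follows from $e^{-\sigma^2\epsilon^2/2}=\widehat{\mathbf n}^{-2}$.

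In case (b), each $t\in T$ is at least $\delta h_{\mathbf n'}$ for some $\mathbf n'$ of volume comparable to $\widehat{\mathbf n}$. Hence $\mathcal C$ is covered by $\widehat{\mathbf n}^{O(1)}$ balls $B(z,\delta t/2)$. Take $\pi$ uniform on the resulting pairs $(t,z)$, put $A_{(t,z)}=B(z,(1+\delta/2)t)$, and let $\rho_{x,t}$ be a point mass.

*A Gibbs measure.* Cut $\mathcal I_{\mathbf n}$ into blocks along a grid of cubes of side $q$, and sort the blocks into $2^N$ groups by the parities of their positions. Each group $G$ is a union of classes. It has $\asymp\widehat{\mathbf n}$ sites and $O(m)$ blocks, at mutual distances greater than $q$. It suffices to prove (6) for each $P_G$.

Put $\lambda=\widehat{\mathbf n}^{c/8}$, $\zeta=\widehat{\mathbf n}^{-c/4}$ and $w(\xi)=P(A_\xi)+p$. For a finite measure $\mu$ on $\mathcal E$, define
$$L_\mu(\xi)=\min\Big\{1,\ \frac1\eta\Big(\frac{\mu(A_\xi)}{w(\xi)}-1-\eta\Big)_+\Big\},\qquad g_\mu=e^{\lambda L_\mu/2},\qquad v_\mu=\frac{g_\mu}{\|g_\mu\|},$$
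with norms taken in $L^2(\pi)$. Note that $\|g_\mu\|\ge1$. We shall prove that
$$\mathbf P\{\|g_{P_G}\|^2\ge2\}=O(\widehat{\mathbf n}^{-c/4}).\tag{12}$$

For each block $B$ of $G$, draw a uniform site $\mathbf i_B\in B$ and a fair colour in $\{1,2\}$. These draws, denoted by $U$, are independent of each other and of the field. Let
$$\mu_j=\sum_{B\text{ of colour }j}\frac{2|B|}{|G|}\,\delta_{X_{\mathbf i_B}},\qquad j=1,2.$$
Given the field, $\mu_j(A_\xi)$ is a sum of independent variables in $[0,C/m]$, and its mean is $u=P_G(A_\xi)$.

We apply Bernstein's inequality. Outside conditional probability $2\exp(-c_1mp\zeta^2)$, with $c_1>0$, the following holds. If $u\le4w(\xi)$, then $|\mu_j(A_\xi)-u|\le\zeta w(\xi)$. If $u>4w(\xi)$, then $\mu_j(A_\xi)>2w(\xi)$, so that $L_{\mu_j}(\xi)=L_{P_G}(\xi)=1$. In both cases $|L_{\mu_j}(\xi)-L_{P_G}(\xi)|\le\zeta/\eta$. Integrating in $\xi$ gives
$$\mathbf E\big[\|g_{\mu_j}-g_{P_G}\|^2\,\big|\,\text{field}\big]\le C\lambda^2\zeta^2\|g_{P_G}\|^2+2\exp(\lambda-c_1\widehat{\mathbf n}^{c/2}).$$
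Since $\|v_{\mu_j}-v_{P_G}\|\le2\|g_{\mu_j}-g_{P_G}\|/\|g_{P_G}\|$, we obtain
$$\mathbf E\|v_{\mu_j}-v_{P_G}\|^2=O(\widehat{\mathbf n}^{-c/4}).\tag{13}$$

Given $U$, the vectors $v_{\mu_1}$ and $v_{\mu_2}$ depend on two sets of $O(m)$ sites at distance greater than $q$. For variables $Z,Z'$ in the unit ball of a separable Hilbert space, Dehling and Philipp (1982) proved that
$$|\mathbf E\langle Z,Z'\rangle-\langle\mathbf EZ,\mathbf EZ'\rangle|\le10\,\alpha(\sigma(Z),\sigma(Z')).$$
Let $a_j=\mathbf E(v_{\mu_j}\mid U)$. This inequality, (4) and (13) give $\mathbf E\langle a_1,a_2\rangle\ge1-O(\widehat{\mathbf n}^{-c/4})$. As $\|a_2\|\le1$, it follows that
$$\mathbf E\|v_{\mu_1}-a_1\|^2=1-\mathbf E\|a_1\|^2=O(\widehat{\mathbf n}^{-c/4}).$$
Use (13) again and fix a suitable value of $U$, which is independent of $v_{P_G}$. This yields a *deterministic* $a\in L^2(\pi)$ with $\|a\|\le1$ and $\mathbf E\|v_{P_G}-a\|^2=O(\widehat{\mathbf n}^{-c/4})$.

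Let $\Gamma=\{\xi:L_{P_G}(\xi)>0\}$. By (7), $\mathbf P(\xi\in\Gamma)=O(\widehat{\mathbf n}^{-c/2})$ uniformly in $\xi$. Therefore
$$\mathbf E\int_\Gamma v_{P_G}^2\,d\pi\le2\,\mathbf E\|v_{P_G}-a\|^2+2\int a(\xi)^2\,\mathbf P(\xi\in\Gamma)\,\pi(d\xi)=O(\widehat{\mathbf n}^{-c/4}).$$
Since $g_{P_G}=1$ outside $\Gamma$, the event in (12) forces $\int_\Gamma v_{P_G}^2\,d\pi\ge1/2$. This proves (12).

*Conclusion.* Outside the event in (12), the Donsker–Varadhan inequality gives, for every $\rho=\rho_{x,t}$,
$$\lambda\int L_{P_G}\,d\rho\le\mathrm{KL}(\rho\,|\,\pi)+\log2=o(\lambda).$$
So $P_G(A_\xi)\le(1+2\eta)w(\xi)$ with $\rho$-probability $1-o(1)$. By (11), two further properties each hold with $\rho$-probability at least $1-1/\widehat{\mathbf n}$. First, $A_\xi$ contains every observation that lies in $B(x,t)$. Second, $P(A_\xi)\le P(B(x,(1+\delta)t))+1/\widehat{\mathbf n}$. Some $\xi$ has all three properties, and hence
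$$P_G(B(x,t))\le(1+2\eta)P(B(x,(1+\delta)t))+3p .$$
This implies (6). □

*Remark 1* Case (b) is included to recover Theorems 1 and 2 of Dabo-Niang et al. (2010). They assume that $P(B(x,t))/\psi_0(t)\to f(x)$ uniformly on $\mathcal C$, where $\psi_0$ increases from 0, $\inf_{\mathcal C}f>0$, and $f$ has a well separated maximum. This gives A2, with $\psi\sim f(\omega)\psi_0$.

They also assume $\int_0^t\psi_0>c_0t\psi_0(t)$ for small $t$. By monotonicity, $\psi_0((1-c_0/2)t)\ge(c_0/2)\psi_0(t)$. This gives A3, and also $\psi_0(h/(2\widehat{\mathbf n}))\ge\widehat{\mathbf n}^{-C}\psi_0(h)$ for small $h$. Counting disjoint balls shows that $\mathcal C$ is covered by $O(1/\psi_0(t))$ balls of radius $2t$, so (b) holds.

For the two forms of $\chi$, their bandwidth exponents are
$$1-\frac{2N(\beta+1)}{\theta}\qquad\text{and}\qquad1-\frac{2N(1+\beta+\tilde\beta)}{\theta+N}.$$
Each is smaller than the corresponding $s^*$.

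### 2.4 Necessity of the conditions

**Theorem 3** *Every separable Banach space $\mathcal E$ of trivial type has an equivalent norm with the following property. For each $K$ satisfying A1 there is an integer $D$ such that, whenever $h_{\mathbf n}\to0$ and $h_{\mathbf n}^D\ge\widehat{\mathbf n}^{-s}$ for some $s<1$, there is a law $P$ with bounded support for which:*

*(i) A2–A4 hold for independent observations, with $\mathcal C=\mathcal E$, $\omega=0$ and $\psi(t)\asymp t^D$;*

*(ii) $\mathbf P(\|\hat\omega_{\mathbf n}\|\ge1)\to1$ along a subsequence.*

*The usual norms of $c_0$ and $C[0,1]$ have this property.*

*Proof* We first obtain, for each $r\ge2$, a finitely supported law $Q_r$ on the closed unit ball with two properties:

- (F1) $r$ independent points lie in a closed ball of radius $1/2$ with probability at least $1-1/r$;
- (F2) every open ball of radius $3/4$ has mass at most $1/r$.

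*The supremum norm.* The spaces $c_0$ and $C[0,1]$ contain every $\ell_\infty^l$ isometrically. Take $r^3$ groups of $r$ vectors. Give each pair within a group its own coordinate, where the two vectors equal $1$ and $-1$ and all other vectors vanish. Let $Q_r$ be uniform on these vectors.

Vectors in one group are at distance 2, which gives (F2). With probability at least $1-1/r$, a sample of size $r$ meets $r$ different groups. Its members then have disjoint supports and lie at distance $1/2$ from half their sum.

*Trivial type.* Write $|\cdot|$ for the original norm and its dual norm. We proceed by stages $r=2,3,\dots$. Let $l=32\cdot28^2r^2$. On a finite probability space $\Omega$, let $\epsilon_1,\dots,\epsilon_l$ be independent, equal to $1$ or $-1$ with probability $1/(4r)$ each, and to $0$ otherwise. Put $f_i=2r\epsilon_i$. For $A\subset\{1,\dots,l\}$ with $1\le|A|\le r$, put
$$u_A=\frac12\Big(1-\frac1{2r}\Big)^{1-|A|}\sum_{i\in A}\epsilon_i\prod_{j\in A\setminus\{i\}}\mathbf 1\{\epsilon_j=0\}.$$
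Then $\|f_i\|_1=1$, $\|u_A\|_\infty\le1$, and
$$\mathbf Ef_i\epsilon_j=\mathbf 1\{i=j\},\qquad\mathbf Ef_if_j=2r\,\mathbf 1\{i=j\},\qquad\mathbf Ef_iu_A=\tfrac12\mathbf 1\{i\in A\}.$$

Let $V\subset\mathcal E^*$ be the span of the functionals built at earlier stages. Choose finitely many unit vectors $z$ such that $|g|\le2\max_z|g(z)|$ for $g\in V$. The annihilator of these vectors and of all vectors built earlier has finite codimension in $\mathcal E^*$, so it has trivial type. Hence there is a linear map $J$ from $L^1(\Omega)$ into it with $\|f\|_1/2\le|Jf|\le\|f\|_1$.

For $g\in V$ we have $|g|\le2|g+Jf|$, and so $\|f\|_1\le6|g+Jf|$. If $\|u\|_\infty\le1$, the linear form $g+Jf\mapsto\mathbf E(fu)$ therefore has norm at most 6. It is defined on a finite-dimensional subspace of $\mathcal E^*$, so it is the evaluation at some $z(u)\in\mathcal E$ with $|z(u)|\le7$.

The functionals of stage $r$ are $\phi_i=Jf_i$. Its vectors are $y_i=z(\epsilon_i)$ and $x_A=z(u_A)$. By construction, the functionals of one stage vanish on the vectors of all other stages. Define the equivalent norm
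$$\|z\|=\max\Big\{|z|/28,\ \sup_\phi|\phi(z)|\Big\},$$
where $\phi$ runs over the functionals of all stages. Let $Q_r$ be uniform on $y_1,\dots,y_l$. We have $\|y_i\|=1$, and $\|y_i-x_A\|\le1/2$ for $i\in A$, which gives (F1).

If $\|z-y_i\|<3/4$, then $|z|\le28$ and $\phi_i(z)>1/4$. Since $|\sum a_i\phi_i|\le\|\sum a_if_i\|_2=(2r\sum a_i^2)^{1/2}$, we have $\sum_i\phi_i(z)^2\le2r|z|^2$. So at most $32\cdot28^2r=l/r$ indices qualify, which gives (F2).

*The law.* Choose $D\ge7$ such that
$$K(11/12)\,(14/13)^D\ge16K(0)(D+1).\tag{14}$$
Fix a $D$-dimensional subspace $\mathcal E_0$, with Lebesgue measure normalised to give its unit ball volume 1. For any $z\in\mathcal E$, the convex set $A=B(z,t)\cap\mathcal E_0$ satisfies $(A-A)/2\subset B(0,t)$. By the Brunn–Minkowski inequality its volume is at most $t^D$. Let $\nu$ have density $(D+1)(1-\|x\|)_+$ on $\mathcal E_0$.

Choose cubic windows $\mathbf n_j$, $j\ge1$, such that $u_j=h_{\mathbf n_j}/0.6$ and $r_j=\widehat{\mathbf n}_j$ satisfy $u_1\le1/2$, $u_{j+1}\le u_j/2$ and $r_j\ge2^j14^D$. Fix a unit vector $e$. Let $R_j$ be the law of $3e+u_j(Y+Z/20)$, where $Y$ has law $Q_{r_j}$ and $Z$ is independent and uniform on the unit ball of $\mathcal E_0$. Put
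$$w_j=(0.7u_j)^D,\qquad w=\sum_jw_j\le\tfrac12,\qquad P=(1-w)\nu+\sum_jw_jR_j .$$

If $t<0.7u_j$, then (F2) and the volume bound give
$$w_jR_j(B(z,t))\le w_j\,r_j^{-1}(20t/u_j)^D\le2^{-j}t^D.$$
The remaining $w_j$ sum to at most $2t^D$. So $\sum_jw_jR_j$ gives mass at most $3t^D$ to every ball of radius $t$, and its support is at distance more than 1 from that of $\nu$. On the other hand, $\psi(t)\sim(1-w)(D+1)t^D$ with $(1-w)(D+1)\ge4$, and
$$\nu(B(z,t))\le(D+1)t^D(1-\|z\|+t)_+.$$
This proves (i).

Now take $\mathbf n=\mathbf n_j$ and $h=h_{\mathbf n}$, so that $w_j=(7h/6)^D$ and $\widehat{\mathbf n}w_j\to\infty$. With probability tending to 1, at least $\widehat{\mathbf n}w_j/2$ observations come from $R_j$. By (F1), with probability tending to 1 they all lie in a closed ball of radius $0.55u_j=11h/12$. Then
$$\sup_{\mathcal E}F_{\mathbf n}\ge\tfrac12K(11/12)(7h/6)^D .$$

Tile $\mathcal E_0$ by translates of a parallelepiped of diameter at most $h/12$ and volume $\asymp h^D$. Only $O(\widehat{\mathbf n})$ tiles meet the unit ball, and $\widehat{\mathbf n}h^D\ge\widehat{\mathbf n}^{1-s}$. By Chernoff's bound, with probability tending to 1 each of them has empirical mass at most $2(D+1)$ times its volume. The tiles that meet $B(x,h)$ lie in $B(x,13h/12)$. Hence
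$$\sup_{\|x\|<1}F_{\mathbf n}(x)\le2K(0)(D+1)(13h/12)^D .$$
By (14) this is at most a quarter of $\sup_{\mathcal E}F_{\mathbf n}$, which proves (ii). □

Theorems 1 and 3 together give the following characterisation.

**Corollary 1** *A separable Banach space has non-trivial type if and only if, for every equivalent norm, the unrestricted estimate is consistent for all independent fields under A1–A4.*

The renorming cannot be omitted: $L^1$ has trivial type, yet Theorem 2(a) applies to its usual norm. We next show that $s^*$ cannot be increased when $\chi(i,j)=C\min(i,j)$.

**Proposition 1** *Let $\theta>0$ and assume A1. There is a stationary real field satisfying (3) with this $\chi$, and A2–A3 with $\mathcal C=\mathbb R$, $\omega=0$ and $\psi(t)\sim t$, such that $\mathbf P(|\hat\omega_{\mathbf n}|\ge1)\to1$ whenever $h_{\mathbf n}=\widehat{\mathbf n}^{-s}$ and $\theta/(\theta+N)<s<1$.*

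*Proof* For $j\ge0$ and $\mathbf a\in\mathbb Z^N$, mark the cube $\mathbf a+[0,2^j)^N$ independently with probability $2^{-j(N+\theta)}$. Give each cube an independent value, uniform on $[3,5]$. Almost surely a site $\mathbf i$ lies in finitely many marked cubes, and in at least one. Let $Y_{\mathbf i}$ be the value of the largest, with ties broken lexicographically.

According to an independent fair coin, let $X_{\mathbf i}$ be either $Y_{\mathbf i}$ or an independent variable of density $(1-|x|)_+$. The marginal density is $\frac12(1-|x|)_++\frac14\mathbf 1_{[3,5]}(x)$, which gives A2 and A3.

If $\operatorname{dist}(V,V')=q$, some marked cube meets both sets with probability at most $C\min(|V|,|V'|)q^{-\theta}$. Recomputing the field on $V$ without such cubes makes it independent of the field on $V'$. So $\beta(V,V')$ is at most twice that probability, and (3) holds.

Take $\theta/(\theta+N)<s'<s$ and choose $j$ with $2^{jN}\asymp\widehat{\mathbf n}^{1-s'}$. Then $\widehat{\mathbf n}2^{-j(N+\theta)}\to\infty$, so with probability tending to 1 the window contains a marked cube of side $2^j$. The first such cube meets another marked cube of side at least $2^j$ with conditional probability $O(2^{-j\theta})$.

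Hence, with probability tending to 1, at least $2^{jN}/3$ observations coincide, and $\sup F_{\mathbf n}$ is at least of order $\widehat{\mathbf n}^{-s'}$. Chernoff's bound over intervals of length $h_{\mathbf n}$ gives $\sup_{|x|<1}F_{\mathbf n}(x)=O_{\mathbf P}(\widehat{\mathbf n}^{-s})$, and the result follows. □

## 3 An application to laws dominated by a Gaussian measure

Let $\mu$ be a centred Gaussian measure with full support on a separable Banach space $\mathcal E$. Let $\mathcal H$ be its Cameron–Martin space, and suppose that $-\log\mu(B(0,t))\sim c_\mu t^{-a}$ with $c_\mu,a>0$. Let $P=e^{-\Phi}\mu$, where $\Phi$ is bounded below and uniformly continuous. Suppose that $I(z)=\Phi(z)+\frac12\|z\|_{\mathcal H}^2$ has a unique minimiser $\omega$ on $\mathcal H$.

**Corollary 2** *For this law, A2 and A3 hold with $\mathcal C=\mathcal E$, and A4 holds for $h_{\mathbf n}=(A/\log\widehat{\mathbf n})^{1/a}$ whenever $A>c_\mu/s^*$. Under A1, the unrestricted estimate then converges almost surely to $\omega$ if $\mathcal E$ has non-trivial type and (3) holds, or if $\mathcal E$ is a Hilbert space and (2) holds.*

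*Proof* Spheres are $\mu$-null, and Lambley (2023, Proposition 3.1) gives
$$\mu(B(x,t))\le\mu(B(0,t))\exp\Big(-\min_{z\in\mathcal H,\ \|z-x\|\le t}\tfrac12\|z\|^2_{\mathcal H}\Big).$$
The Cameron–Martin formula and symmetry give $\mu(B(\omega,t))\ge e^{-\|\omega\|_{\mathcal H}^2/2}\mu(B(0,t))$. By the uniform continuity of $\Phi$, we obtain $\psi(t)\sim e^{-I(\omega)}\mu(B(0,t))$ and, uniformly in $x$,
$$\frac{P(B(x,t))}{\psi(t)}\le(1+o(1))\exp\Big(I(\omega)-\inf_{z\in\mathcal H,\ \|z-x\|\le t}I(z)\Big).$$
The sublevel sets of $I$ are compact in $\mathcal E$. So the infimum of $I$ outside any ball around $\omega$ exceeds $I(\omega)$, which gives A2. The equivalent of $\psi$ gives A3 and A4. □

For Wiener measure on $L^2[0,1]$, one has $a=2$ and $c_\mu=1/8$ (Li and Shao 2001). With the first form of $\chi$, the bandwidth $h_{\mathbf n}=(A/\log\widehat{\mathbf n})^{1/2}$ is therefore admissible under α-mixing for every $A>(\theta+N)/(8\theta)$. The integral condition recalled in Remark 1 fails for these laws.

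## 4 Conclusion and discussion

Under A1–A4 and polynomial β-mixing, the modal curve can be estimated without knowing a compact set that contains it, provided the Banach space has non-trivial type. Theorem 3 shows that no weaker isomorphic condition on the space suffices. It concerns the kernel estimate and does not exclude other procedures.

We do not know whether Theorem 1 holds under α-mixing in every space of non-trivial type. We have proved that $s^*$ is optimal only for the first form of $\chi$, and we have not treated $s=s^*$. Under exponential mixing our theorems allow every $s<1$. They do not reach the logarithmic bandwidth range that Theorem 3 of Dabo-Niang et al. (2010) obtains on totally bounded sets.
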